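# Accelerating Contextual Bandits and Reinforcement Learning with Persistent Candidate Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic algorithms for contextual bandits and reinforcement learning score all $K$ actions at every state. Persistent candidate sets avoid this cost when features are fixed, but a stored action may be useless once the state changes. We introduce Persistent Candidate LSVI (PC-LSVI), which keeps a short list of policies from a class $\Pi$ and enlarges it using $q$ random challenger actions per visited state. In any linear Markov decision process of dimension $d$ and horizon $H$, its regret over $T$ episodes against the best policy built from $\Pi$ is
$$\widetilde O\Big(d\sqrt{H^3T}+dH^2\tfrac Kq\log|\Pi|+d^4H^5\log|\Pi|\Big).$$
The leading term is minimax optimal, the discovery cost is additive, and the number of scores evaluated per episode does not depend on $K$. The class $\Pi$ needs no realizability or completeness property. It is accessed through $\widetilde O(d^2H^3)$ calls to a classification oracle, and a constant-factor approximate oracle suffices. We also prove that a discovery cost linear in $K$ is unavoidable, and that it cannot be additive for a learner that acts without scoring candidates at the current state.

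## 1 Introduction

Linear function approximation makes the statistical cost of exploration independent of the number of actions. In a linear Markov decision process (MDP; Jin et al., 2020), the minimax regret is $\widetilde\Theta(d\sqrt{H^3T})$ for large $T$ (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023; Zhao et al., 2026). The algorithms attaining this rate nevertheless maximize a score over all $K$ actions at each state. In a recommender system, this means running a feature model on the whole catalogue for every user.

Tong et al. (2026) showed how to avoid exhaustive scoring in linear bandits with fixed features. Their algorithm scores a persistent set of actions together with $q$ random challengers. It pays the usual learning regret plus a discovery cost of order $(K/q)\log K$. They note that the method does not directly extend to changing features. We ask whether an additive discovery cost is possible with contexts, and even when the learner's own actions determine the contexts it will see.

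Earlier work on large action sets follows two main directions. The first assumes a search structure or an oracle that maximizes over the actions at a given context (Yang et al., 2022; Zhu et al., 2022). The second trains a policy, called an actor or retriever, to propose actions. Contextual bandit algorithms that use only a policy class have regret of order $\sqrt{KT\log|\Pi|}$ (Agarwal et al., 2014). For linear MDPs, Lin et al. (2026) analyze an optimistic method with a parametric actor. They require the actor class to approximate the policy update after every history, and sampling from the actor still takes time linear in $K$. Boosting approaches also assume policy completeness, together with a condition on state coverage (Brukhim et al., 2022).

Practical systems often let learned proposals compete under a critic (Van de Wiele et al., 2020; Hron et al., 2021). The closest design to ours is that of Jain et al. (2025), who train each new actor on its improvement over the best earlier proposal. We use the same objective. These works do not give regret guarantees for exploration in MDPs.

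The difficulty is that optimism is lost whenever the candidates omit the comparator's action. An arbitrary policy class may contain polynomially many in $T$ policies that each improve on the current list, so adding all of them is too expensive. Our main observation is that a *persistent* list cannot keep improving without revealing where to explore. Because no policy is removed, the optimistic value of the list dominates the value of every policy played so far. Each addition increases the surplus of optimistic values over observed returns. Once this surplus is large, the learner can follow a random past policy to the step in question and then act greedily. The surplus pays for the regret of the past policy.

The analysis also uses several known tools: uncertainty-weighted regression (He et al., 2022), dimension-free martingale bounds (Pinelis, 1994; Zhao et al., 2023), reference value functions (Azar et al., 2017), and rare switching (Abbasi-Yadkori et al., 2011).

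We make the following contributions.

- We give an algorithm for linear MDPs with a minimax leading term, an additive discovery cost, and a worst-case scoring budget independent of $K$. It competes with an arbitrary finite policy class. To our knowledge, it is the first with these properties.
- We show that the policy class can be accessed through polylogarithmically many in $T$ calls to an approximate classification oracle. The approximation factor does not weaken the benchmark.
- For linear bandits with adversarial contexts, we obtain a discovery cost of $16(K/q)\log(3|\Pi|/\delta)$ with $q+2$ scores per round.
- We prove that a cost of order $K\log|\Pi|/(Q\log K)$ is necessary with $Q$ evaluations per step. Without scoring at the current state, the cost can be as large as $\sqrt{KT/Q}$.

## 2 Problem Formulation and Algorithm

### 2.1 Problem Setting

We consider an episodic MDP with an arbitrary measurable state space $\mathcal S$, actions $[K]$, and horizon $H\ge2$. At step $h$, action $a$ in state $s$ yields a random reward $Y\in[0,1]$ and a next state $s'$. Write
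$$(P_hV)(s,a)=\mathbb E[V(s')\mid s,a],\qquad (\mathcal T_hV)(s,a)=\mathbb E[Y+V(s')\mid s,a].$$
There are features $\phi_h(s,a)\in\mathbb R^d$ with $\|\phi_h(s,a)\|_2\le1$. We assume that for every measurable $V:\mathcal S\to[0,H-h]$,
$$\mathcal T_hV=\langle\phi_h,w\rangle\quad\text{for some }\|w\|_2\le H\sqrt d.\tag{1}$$
Linear MDPs satisfy (1) under the standard normalization.

Every episode starts at a fixed state $s_1$ where all actions have the same feature. This loses no generality, since a random initial state can be generated by prepending one such step. In particular, $H=2$ covers linear contextual bandits with i.i.d. contexts.

Features are available only by request. An **evaluation** computes $\phi_h(s,a)$, and the resulting score, for one action at a current or previously visited state.

The learner is given a finite class $\Pi$ of maps $\mathcal S\to[K]$, with $|\Pi|\ge2$. Applying a map requires no evaluation. For $\gamma\in(0,1]$, a **$\gamma$-approximate oracle** takes examples $(s_i,a_i,c_i)$ with $c_i\ge0$. It returns a member of $\Pi$ whose objective $\sum_ic_i\mathbf 1\{\pi(s_i)=a_i\}$ is at least $\gamma$ times the maximum over $\Pi$.

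For a deterministic Markov policy $\pi$, let $V_h^\pi$ be its value function and $J(\pi)=V^\pi_1(s_1)$. Let $\pi^\star$ maximize $J$ over $\Pi^H$, and set $J^\star=J(\pi^\star)$. The regret is
$$R_T=\sum_{t=1}^T\big(J^\star-J(\text{policy played in episode }t)\big).$$
We assume no relation between $\Pi$ and the MDP. If $\Pi^H$ contains an optimal policy, $R_T$ is the usual regret.

### 2.2 Weighted Regression and Optimistic Scores

Fix $\delta\in(0,1)$ and an integer $q\ge1$. Define
$$D=2d\log_2(1+T),\quad \kappa=1000HD,\quad N=\lceil HD\rceil+1,\quad m=\lceil2\kappa/\gamma\rceil,\quad k=1+Nm.$$
Here $N$ will bound the number of plans, $m$ the oracle calls per plan and step, and $k$ the list size. The confidence parameters are
$$\ell=\log\frac{32HT}\delta,\qquad \iota=\ell+2d^2\log(5dHT^2)+(k+1)\log|\Pi|,\qquad b=\frac{HK}q\log\frac{8NHm|\Pi|}\delta.$$
The two thresholds of the algorithm are
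$$B=\sqrt{HT\ell}+H\kappa\iota+b/\gamma,\qquad M=\kappa B.\tag{2}$$

The algorithm records some of its episodes, which we index by $\tau=1,2,\dots$. Recorded episode $\tau$ has policy $\pi^\tau$, states $s_h^\tau$, actions $a_h^\tau$, features $\phi_h^\tau$, rewards $Y_h^\tau$, and returns $G_h^\tau=\sum_{j\ge h}Y_j^\tau$. Starting from $\Lambda_{h,0}=I$, set
$$u_h^\tau=\|\phi_h^\tau\|_{\Lambda_{h,\tau-1}^{-1}},\qquad z_h^\tau=\phi_h^\tau/u_h^\tau,\qquad \Lambda_{h,\tau}=\Lambda_{h,\tau-1}+z_h^\tau(\phi_h^\tau)^\top,$$
with $z_h^\tau=0$ if $\phi_h^\tau=0$.

Given $n$ recorded episodes and a function $\bar V_{h+1}$, form the targets $y_\tau=Y_h^\tau+\bar V_{h+1}(s_{h+1}^\tau)$ and compute
$$\hat w_h=\Lambda_{h,n}^{-1}\sum_{\tau\le n}z_h^\tau y_\tau,\qquad W_h=\min_{\|w\|_2\le H\sqrt d}\sum_{\tau\le n}\big(y_\tau-\langle\phi_h^\tau,w\rangle\big)^2.$$
With $\beta_h=6\sqrt{\ell W_h}+27B$, the optimistic score is
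$$U_h(s,a)=\operatorname{clip}_{[0,H-h+1]}\Big(\langle\phi_h(s,a),\hat w_h\rangle+\beta_h\|\phi_h(s,a)\|_{\Lambda_{h,n}^{-1}}\Big).\tag{3}$$

### 2.3 Persistent Candidate LSVI

For each step $h$, the algorithm keeps a list $\mathcal A_h\subseteq\Pi$ from which nothing is ever removed. The **candidates** at state $s$ are the actions $\pi(s)$ with $\pi\in\mathcal A_h$. Define the value of the list, its **surplus**, and the **gain** of a policy by
$$\bar V_h(s)=\max_{\pi\in\mathcal A_h}U_h(s,\pi(s)),\qquad S_h=\sum_{\tau\le n}\big(\bar V_h(s_h^\tau)-G_h^\tau\big),$$
$$\Gamma_h(\pi)=\sum_{\tau\le n}\big(U_h(s_h^\tau,\pi(s_h^\tau))-\bar V_h(s_h^\tau)\big)_+.$$
These quantities always refer to the current list. Adding $\pi$ to $\mathcal A_h$ raises $S_h$ by exactly $\Gamma_h(\pi)$.

**Algorithm 1: PC-LSVI.** Initialize each $\mathcal A_h$ with one arbitrary member of $\Pi$. Repeat the following until $T$ episodes have been played.

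1. **Plan.** Let $n$ be the number of recorded episodes. Set $\bar V_{H+1}=0$ and $h_0=1$. For $h=H,\dots,1$, compute $U_h$ by (3) and repeat:
   - *Surplus test.* If $|S_h|\ge M$, set $h_0=h$ and end the plan.
   - *Challengers.* At each $s_h^\tau$, $\tau\le n$, draw $q$ fresh independent uniform actions. Give each drawn action $a$ the weight $(U_h(s_h^\tau,a)-\bar V_h(s_h^\tau))_+$. Call the oracle on these examples to obtain $\hat\pi$.
   - *Gain test.* If $\Gamma_h(\hat\pi)<\gamma B$, declare step $h$ **certified** and move to step $h-1$. Otherwise add $\hat\pi$ to $\mathcal A_h$.
2. **Wait.** While the plan is being computed, play $\lfloor n/N\rfloor$ unrecorded episodes. Each uses $\pi^\tau$ for a fresh uniform $\tau\in[n]$.
3. **Act.** In each episode, follow $\pi^\tau$ for a fresh uniform $\tau\in[n]$ before step $h_0$. (No draw is needed if $h_0=1$.) From step $h_0$ on, play the candidate with the largest score, breaking ties in a fixed order. Record the episode. Return to 1 once $\det\Lambda_h\ge2\det\Lambda_{h,n}$ for some $h$, where $\Lambda_h$ is the current matrix.

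Each $\pi^\tau$ is a deterministic Markov policy. It is stored with the scores and lists that defined it.

**Computational cost.** Lemma 5 shows that there are at most $N$ plans and that lists have size at most $k$. Choosing an action therefore takes at most $k$ evaluations. A plan takes at most $nH(k+m(q+1))$ evaluations. We divide them evenly among the $\lfloor n/N\rfloor$ waiting episodes and the start of the next recorded episode. Every episode then uses at most $HQ$ evaluations, where
$$Q=k+N\big(k+m(q+1)\big).\tag{4}$$

The remaining work consists of $d$-dimensional least squares and the oracle calls. For example, if $\Pi$ consists of all lookup tables on a finite partition of $\mathcal S$, an exact oracle picks the action of largest total weight in each cell. In that case no part of the algorithm iterates over $[K]$.

## 3 Regret Analysis

### 3.1 Main Results

Throughout, $\widetilde O$ hides polylogarithmic factors in $d,H,T,1/\gamma$ and $1/\delta$. It hides no dependence on $K$ or $|\Pi|$.

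**Theorem 1 (Additive discovery cost in linear MDPs).** *Assume (1), and let $\Pi$ be any finite class with a $\gamma$-approximate oracle. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\le M=\widetilde O\left(d\sqrt{H^3T}+\Big(dH^2\frac Kq+d^4H^5\Big)\frac{\log|\Pi|}\gamma\right).$$
*On every run, it uses at most $HQ$ evaluations in each episode, where $Q=\widetilde O(d^2H^2(dH+q)/\gamma)$. It makes $\widetilde O(d^2H^3/\gamma)$ oracle calls in total.*

The leading term matches the $\Omega(d\sqrt{H^3T})$ lower bound of Zhou et al. (2021), which applies even to learners that evaluate every action. Appendix A.5 extends the theorem to nonuniform challengers and to comparators that switch among several members of $\Pi$.

For bandits, a simpler method gives a sharper discovery cost and permits adversarial contexts. It keeps a weight for each policy and uses the best-of-two idea of Bhaskara et al. (2023).

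**Theorem 2 (Adversarial contexts).** *Let an adaptive adversary choose contexts $s_t$. Suppose rewards lie in $[0,1]$ and have mean $\mu(s,a)=\langle\phi(s,a),\theta\rangle$, with $\|\phi\|_2\le1$ and $\|\theta\|_2\le\sqrt d$. Let $1\le q\le K$ and*
$$\beta_0=\sqrt d+\tfrac12\sqrt{d\log(1+T/d)+2\log(3/\delta)}.$$
*There is an algorithm that makes at most $q+2$ evaluations per round, all at the current context, such that with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies*
$$\sum_{t=1}^T\big(\mu(s_t,\pi(s_t))-\mu(s_t,a_t)\big)\le2\beta_0\sqrt{2Td\log(1+T/d)}+\frac{16K}q\log\frac{3|\Pi|}\delta.$$

Taking $\Pi$ to be the $K$ constant maps recovers the $O((K/q)\log K)$ discovery cost of Tong et al. (2026).

### 3.2 Proof Sketch

**Missing actions as corruption.** At a certified step, every policy in $\Pi$ has gain at most $8B$. A sum of nonnegative terms can be estimated within a constant factor up to an additive error proportional to $K/q$, which is why $K$ does not multiply $\sqrt T$. Now let $V_h^+$ be the value the list would have if it also contained $\pi_h^\star$. The targets computed from $\bar V_h$ and from $V_h^+$ differ by at most $8B$ in total. The weighted regression tolerates this corruption. Hence the scores at step $h-1$ are optimistic for $\pi^\star$ at all states, including unvisited ones.

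**Persistence.** Every past policy plays current candidates, so $\bar V_h\ge V_h^{\pi^\tau}$ for all $\tau$. The surplus is therefore never very negative. After $O(\kappa/\gamma)$ additions, either the step is certified or the surplus is at least $M$.

**Small surplus.** At a certified step, $\bar V_h-V_h^{\pi^\tau}$ is nonnegative and small on the data. We use $V_h^{\pi^\tau}$ as the reference function for sample $\tau$. It is determined before that sample is drawn, so the main noise term needs no union bound over lists. This keeps $\log|\Pi|$ out of the leading term.

**Large surplus.** Suppose the surplus is at least $M$. Then switching from a random past policy to the greedy rule gains at least $M/(3n)$ in optimistic value. By induction, the past policies have average regret at most $M/(3n)$. The combined policy is thus optimistic at the initial state. In both cases, regret is bounded by the confidence widths of the actions played.

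## 4 Tradeoff Between Evaluations and Regret

In this section, a learner has **budget $Q$** if it makes at most $HQ$ evaluations per episode, counting the actions it plays. We allow evaluations at arbitrary states and unlimited computation.

### 4.1 The Cost of Discovery

**Theorem 3 (Unavoidable discovery cost).** *Let $H\ge2$, $r\ge1$, $Q\ge1$ and $K\ge16HQ$. There is a class $\Pi$ of size $K^r$ such that every learner with budget $Q$ has*
$$\mathbb E[R_T]\ge\min\left\{\frac{HT}4,\ \frac K{128\,Q}\cdot\frac{\log|\Pi|}{\log K}\right\}$$
*on some linear MDP with $d=2$ in which $\Pi^H$ contains an optimal policy.*

For constant $\gamma$ and $q\ge dH$, the discovery term of Theorem 1 is $\widetilde O(d^3H^4(K/Q)\log|\Pi|)$. Its dependence on $K$, $Q$ and $|\Pi|$ is therefore optimal up to a factor $\log K$. Letting $r$ grow also shows that, without a restriction on the comparator, regret can be linear in $T$.

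### 4.2 The Role of the Candidate Set

Call a learner **direct** if it chooses each action without making any evaluation after seeing the current state. An actor-critic method that executes its actor's output is direct, however the actor is trained.

**Theorem 4 (Direct learners pay a multiplicative cost).** *Let $H=2$, $K\ge2$, $Q\ge1$, and let $\Pi$ consist of the constant maps. Every direct learner with budget $Q$ has*
$$\mathbb E[R_T]\ge\tfrac1{64}\min\big\{T,\sqrt{KT/Q}\big\}$$
*on some linear MDP with $d=2$.*

On the same instances, PC-LSVI has regret $\widetilde O(\sqrt T+(1+K/q)\log K)$ with $Q=\widetilde O(q)$. Scoring at decision time is thus necessary for an additive discovery cost.

## 5 Limitations

Theorem 1 assumes exact linearity, a fixed initial distribution, and the ability to evaluate features at stored states. Its powers of $d$ and $H$ in the scoring budget and additive terms are not matched by our lower bounds, and its constants are far from practical. Its additive terms grow polylogarithmically in $T$. The oracle may be hard to implement for rich classes, and the algorithm of Theorem 2 may take time proportional to $|\Pi|$. We report no experiments.

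---

**Appendix Contents.**

- Appendix A: Proof of the Regret Bound for Linear MDPs
- Appendix B: Proof of the Regret Bound for Adversarial Contexts
- Appendix C: Proofs of the Lower Bounds

## A Proof of the Regret Bound for Linear MDPs

Waiting episodes do not affect recorded ones. We therefore extend the recorded process to $T$ episodes. The actual run uses a prefix of it. Unless stated otherwise, sums over $\tau$ range over $\tau\le n$.

The definitions give $\iota\ge\max\{\ell,d\}$, $\ell\ge1$, and
$$H\iota\le B/\kappa,\qquad H\iota M\le B^2,\qquad H\sqrt{T\ell}\le HB\le M/1000,\qquad b\le\gamma B.\tag{5}$$

### A.1 Deterministic Bounds

**Lemma 5 (Widths, plans and list sizes).** *On every run:*

1. *$\|z_h^\tau\|_{\Lambda_{h,n}^{-1}}\le1$ for $\tau\le n$, and $\sum_{\tau\le T}u_h^\tau\le D$.*
2. *There are at most $N$ plans. If recorded episode $t$ uses the plan made from $n$ episodes, then $\|\phi_h^t\|_{\Lambda_{h,n}^{-1}}\le\sqrt2\,u_h^t$.*
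3. *Each plan makes at most $m$ oracle calls per step, and $|\mathcal A_h|\le k$ at all times.*

*Proof.* The first inequality follows from $\Lambda_{h,n}\succeq\Lambda_{h,\tau-1}$. Let $\lambda_\tau$ be the largest eigenvalue of $\Lambda_{h,\tau}$. The $\tau$th update has operator norm $\|\phi_h^\tau\|_2^2/u_h^\tau\le\sqrt{\lambda_{\tau-1}}$. Thus $\sqrt{\lambda_\tau}\le\sqrt{\lambda_{\tau-1}}+1/2$, which gives $\log_2\det\Lambda_{h,T}\le D$. The update multiplies the determinant by $1+u_h^\tau$. Since $u_h^\tau\in[0,1]$ and $u\le\log_2(1+u)$ on that interval, part 1 follows.

The product $\prod_h\det\Lambda_h$ at least doubles between plans, so there are at most $1+HD$ plans. Before episode $t$, we have $\Lambda_{h,t-1}\succeq\Lambda_{h,n}$ and $\det\Lambda_{h,t-1}<2\det\Lambda_{h,n}$. These imply $\Lambda_{h,t-1}\preceq2\Lambda_{h,n}$, proving part 2.

The oracle is called only when $S_h\in(-M,M)$. Between consecutive calls at a step, $S_h$ increases by at least $\gamma B$. There are therefore at most $\lceil2M/(\gamma B)\rceil=m$ calls, and each adds at most one policy. ∎

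Together with (4), this proves the computational claims of Theorem 1. The regret bound is trivial if $M\ge HT$, so **we assume $M<HT$** from now on.

### A.2 Concentration

**Lemma 6 (Martingale inequalities).** *Let $(\mathcal G_t)$ be a filtration and $x\ge1$.*

*(i) Let $X_t\in[0,c]$ be $\mathcal G_t$-measurable, with $\mu_t=\mathbb E[X_t\mid\mathcal G_{t-1}]$. With probability at least $1-2e^{-x}$, for all $n$,*
$$\sum_{t\le n}X_t\le2\sum_{t\le n}\mu_t+cx,\qquad\sum_{t\le n}\mu_t\le2\sum_{t\le n}X_t+2cx.$$

*(ii) Let $\|\cdot\|_t$ be inner-product norms that are nonincreasing in $t$, and let $\|z_t\|_t\le1$. Suppose $\|\cdot\|_t$ and $z_t$ are $\mathcal G_{t-1}$-measurable. Let $\eta_t$ be real martingale differences with $|\eta_t|\le c$ and conditional variances $v_t$. With probability at least $1-2Te^{-x}$, for all $n\le T$,*
$$\Big\|\sum_{t\le n}z_t\eta_t\Big\|_n\le3\sqrt{x\sum_{t\le n}v_t}+2cx.$$

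*Proof.* (i) Convexity gives $\mathbb E[e^{X_t/c}\mid\mathcal G_{t-1}]\le e^{2\mu_t/c}$ and $\mathbb E[e^{-X_t/c}\mid\mathcal G_{t-1}]\le e^{-\mu_t/(2c)}$. Apply Ville's inequality to the two resulting supermartingales.

(ii) We follow the argument of Pinelis (1994). Let $Z_t=\sum_{j\le t}z_j\eta_j$, fix $\lambda\in(0,1/c]$, and set $f(y)=\cosh(\lambda\|Z_{t-1}+yz_t\|_t)$. In orthonormal coordinates, the Hessian of $v\mapsto\cosh\|v\|$ has eigenvalues $\cosh\|v\|$ and $\sinh\|v\|/\|v\|\le\cosh\|v\|$. Hence $f''(y)\le\lambda^2f(y)\le\lambda^2e^{\lambda|y|}f(0)$. For $|y|\le c$, Taylor's formula yields
$$f(y)\le f(0)+yf'(0)+(e^{\lambda|y|}-1-\lambda|y|)f(0)\le(1+\lambda^2y^2)f(0)+yf'(0).$$
Since $f(0)\le\cosh(\lambda\|Z_{t-1}\|_{t-1})$, the process $\cosh(\lambda\|Z_t\|_t)\exp(-\lambda^2\sum_{j\le t}v_j)$ is a supermartingale starting at $1$. By Ville's inequality, with probability at least $1-2e^{-x}$,
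$$\|Z_n\|_n\le\lambda\bar v+x/\lambda\quad\text{for all }n,\qquad\text{where }\bar v=\sum_{t\le n}v_t.$$
Take a union bound over $\lambda=2^{-j}/c$ for $0\le j<T$. If $\bar v\le c^2x$, use $\lambda=1/c$. Otherwise $\lambda^*=\sqrt{x/\bar v}$ lies in $[1/(c\sqrt T),1/c]$, and we use a grid point in $[\lambda^*/2,\lambda^*]$. ∎

**Value functions.** For $h\le H$, let $\mathcal V_h$ consist of the functions
$$s\mapsto\max_{\pi\in\mathcal A}\operatorname{clip}_{[0,H-h+1]}\big(\langle\phi_h(s,\pi(s)),w\rangle+\|F\phi_h(s,\pi(s))\|_2\big).$$
Here $w\in\mathbb R^d$ and $F\in\mathbb R^{d\times d}$ have Euclidean and Frobenius norms at most $HT\sqrt d$. The set $\mathcal A$ consists of between $1$ and $k$ members of $\Pi$, with or without $\pi_h^\star$ added. Set $\mathcal V_{H+1}=\{0\}$.

On every run, Lemma 5 gives $\|\hat w_h\|_2\le\|\hat w_h\|_{\Lambda_{h,n}}\le HT$. Also $W_h\le H^2T$, so $\beta_h\le33\sqrt HB\le M<HT$. Taking $F=\beta_h\Lambda_{h,n}^{-1/2}$ shows that $\mathcal V_h$ contains both $\bar V_h$ and
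$$V_h^+(s)=\max\{\bar V_h(s),\,U_h(s,\pi_h^\star(s))\}.$$
We set $V_{H+1}^+=0$.

The functions in $\mathcal V_h$ are $1$-Lipschitz in each of $w$ and $F$. Thus $\mathcal V_h$ contains a $1/T$-net in the supremum norm of size at most
$$2|\Pi|^k(1+4HT^2\sqrt d)^{d+d^2}\le e^{\iota-\ell}.$$
The same bound holds for a $1/T$-net of $\{w:\|w\|_2\le H\sqrt d\}$.

**Notation.** Write $V_h^\tau=V_h^{\pi^\tau}$ and $P_h^\tau g=(P_hg)(s_h^\tau,a_h^\tau)$. Define
$$\eta_h^\tau=Y_h^\tau+V_{h+1}^\tau(s_{h+1}^\tau)-V_h^\tau(s_h^\tau),\qquad X_h(V)=\sum_\tau|V-V_h^\tau|(s_h^\tau).$$
Given $\pi^\tau$ and the history through $(s_h^\tau,a_h^\tau)$, the variable $\eta_h^\tau$ has mean zero. Let $v_h^\tau$ be its conditional variance.

For a recorded episode $t$ that uses the plan made from $n$ episodes, define its total width
$$\omega^t=\sum_{h\ge h_0}\min\big\{H,\,2\beta_h\|\phi_h^t\|_{\Lambda_{h,n}^{-1}}\big\}\in[0,H^2].$$
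Let $\mathbb E_t$ condition on everything before the random choice of $\pi^t$, including the plan. Let $\mathbb E^\pi$ denote expectation over a fresh trajectory of $\pi$.

**Lemma 7 (Confidence event).** *With probability at least $1-23HTe^{-\ell}$, the following hold for all $h\in[H]$ and $n\le T$.*

*(E1)* $\ \big|\sum_\tau(G_h^\tau-V_h^\tau(s_h^\tau))\big|\le HB$.

*(E2)* $\ \big\|\sum_\tau z_h^\tau\eta_h^\tau\big\|_{\Lambda_{h,n}^{-1}}\le3\sqrt{\ell\sum_\tau v_h^\tau}+2H\ell$.

*(E3) For all $V\in\mathcal V_{h+1}$, with $g^\tau=V-V_{h+1}^\tau$ and $X=X_{h+1}(V)$,*
$$\sum_\tau P_h^\tau|g^\tau|\le2X+5H\iota,\qquad\Big\|\sum_\tau z_h^\tau\big(g^\tau(s_{h+1}^\tau)-P_h^\tau g^\tau\big)\Big\|_{\Lambda_{h,n}^{-1}}\le5\sqrt{H\iota X}+12H\iota.$$

*(E4) For all $V\in\mathcal V_h$,* $\ X_h(V)\le2\sum_\tau\mathbb E^{\pi^\tau}|V-V_h^\tau|(s_h)+4H\iota$.

*(E5) For all $\|w\|_2\le H\sqrt d$,*
$$\sum_\tau v_h^\tau\le2\sum_\tau\big(Y_h^\tau+V_{h+1}^\tau(s_{h+1}^\tau)-\langle\phi_h^\tau,w\rangle\big)^2+6H^2\iota.$$

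*(E6)* $\ \sum_{\tau\le T}\sum_{j=1}^H(\eta_j^\tau)^2\le H^2T+H^3\ell$.

*(E7)* $\ \sum_\tau(\mathbb E_\tau J(\pi^\tau)-J(\pi^\tau))\le HB$ *and* $\sum_\tau\mathbb E_\tau\omega^\tau\le2\sum_\tau\omega^\tau+2H^2\ell$.

*Proof.* The increments in (E1) and in the first part of (E7) have conditional range at most $H$. The Azuma–Hoeffding inequality bounds each sum by $H\sqrt{T\ell}\le HB$, except with probability $2e^{-2\ell}$. Lemma 6 with $x=\ell$ gives (E2) and the second part of (E7).

For (E6), orthogonality of martingale differences shows that, given the past and $\pi^\tau$, the mean of $\sum_j(\eta_j^\tau)^2$ is $\operatorname{Var}(G_1^\tau)\le H^2/4$. This sum lies in $[0,H^3]$, so Lemma 6(i) applies.

For (E3)–(E5), we use Lemma 6 with $x=\iota$ and a union bound over the nets. Let $V'$ be a net point within $1/T$ of $V$, and let $g'^\tau=V'-V_{h+1}^\tau$. Part (i) gives
$$\sum_\tau P_h^\tau|g'^\tau|\le2(X+1)+2H\iota\le2X+4H\iota.$$
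The centered variables $g'^\tau(s_{h+1}^\tau)-P_h^\tau g'^\tau$ are bounded by $2H$ and have conditional variance at most $HP_h^\tau|g'^\tau|$. Part (ii) bounds the norm of their weighted sum by
$$3\sqrt{H\iota(2X+4H\iota)}+4H\iota\le5\sqrt{H\iota X}+10H\iota.$$
Passing from $V'$ to $V$ adds at most $1$ to the first bound and, by Lemma 5, at most $2$ to the second. This proves (E3).

For (E4), apply part (i) to $|V'-V_h^\tau|(s_h^\tau)\in[0,H]$, conditioning on the past and $\pi^\tau$. Passing to $V$ costs at most $3$.

For (E5), let $w'$ be a net point within $1/T$ of $w$, and set $f^\tau=\operatorname{clip}_{[0,H]}\langle\phi_h^\tau,w'\rangle$. The variable $(Y_h^\tau+V_{h+1}^\tau(s_{h+1}^\tau)-f^\tau)^2$ lies in $[0,H^2]$ and has conditional mean at least $v_h^\tau$. Apply part (i). Replacing $w'$ by $w$ changes each square by at most $2H/T$, and removing the clipping can only increase it.

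The failure probabilities sum to at most $(6HT+6H+2T+4)e^{-\ell}\le23HTe^{-\ell}$. ∎

**Lemma 8 (Certification by challengers).** *With probability at least $1-\delta/4$, every certified step $h$ of every plan satisfies $\Gamma_h(\pi)\le8B$ for all $\pi\in\Pi$.*

*Proof.* Fix an oracle call and condition on everything before its challengers are drawn. Let $\hat\Gamma(\pi)$ be $K/q$ times the oracle objective of $\pi$. It is a sum of independent terms in $[0,HK/q]$, and its mean is $\Gamma_h(\pi)$. There are at most $NHm$ calls. By Lemma 6(i) and a union bound, with probability at least $1-\delta/4$, every call and every $\pi\in\Pi$ satisfy
$$\hat\Gamma(\pi)\le2\Gamma_h(\pi)+b,\qquad\Gamma_h(\pi)\le2\hat\Gamma(\pi)+2b.$$
The call that certifies step $h$ has $\Gamma_h(\hat\pi)<\gamma B$. Therefore
$$\Gamma_h(\pi)\le\frac2\gamma\hat\Gamma(\hat\pi)+2b\le\frac4\gamma\big(\Gamma_h(\hat\pi)+b\big)\le8B.\tag{6}$$
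∎

Let $\mathcal E$ be the intersection of the events in Lemmas 7 and 8.

### A.3 Optimism Under Partial Access

**Lemma 9 (Optimism and persistence).** *On $\mathcal E$, fix a plan made from $n$ episodes and a step $h$ at which it computes $U_h$. Then:*

*(a) At every state and action,*
$$\mathcal T_hV_{h+1}^+\le U_h\le\mathcal T_h\bar V_{h+1}+\min\{H,2\beta_h\|\phi_h\|_{\Lambda_{h,n}^{-1}}\}.$$

*(b) Throughout the loop at step $h$, we have $V_h^+\ge V_h^{\pi^\star}$ and $\bar V_h\ge V_h^\tau$ for all $\tau\le n$.*

*(c) The radius satisfies $\beta_h\le\bar\beta_h:=9\sqrt{\ell\sum_{\tau\le T}(\eta_h^\tau)^2}+49B$.*

*Proof.* We use backward induction on $h$. We first show that, for both $V\in\{\bar V_{h+1},V_{h+1}^+\}$,
$$\sum_\tau|V-\bar V_{h+1}|(s_{h+1}^\tau)\le8B,\qquad X_{h+1}(V)\le2M.\tag{7}$$
Both sums vanish if $h=H$. Otherwise step $h+1$ is certified, and the first inequality is Lemma 8 applied to $\pi_{h+1}^\star$. The final list at that step passed the surplus test. By (b) at step $h+1$ and (E1),
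$$X_{h+1}(\bar V_{h+1})=S_{h+1}+\sum_\tau\big(G_{h+1}^\tau-V_{h+1}^\tau(s_{h+1}^\tau)\big)\le M+HB.$$
Adding $8B$ and using (5) proves the second inequality.

*Regression error.* Fix either choice of $V$. Let $w$ represent $\mathcal T_hV$ as in (1), and let $g^\tau=V-V_{h+1}^\tau$. Then
$$\Lambda_{h,n}(\hat w_h-w)=\sum_\tau z_h^\tau\big(y_\tau-\langle\phi_h^\tau,w\rangle\big)-w,$$
$$y_\tau-\langle\phi_h^\tau,w\rangle=\eta_h^\tau+\big(g^\tau(s_{h+1}^\tau)-P_h^\tau g^\tau\big)-(V-\bar V_{h+1})(s_{h+1}^\tau).\tag{8}$$
We bound the resulting terms in the $\Lambda_{h,n}^{-1}$-norm.

For the first term of (8), apply (E5) to the minimizer defining $W_h$. Since $(\bar V_{h+1}-V_{h+1}^\tau)^2\le H|\bar V_{h+1}-V_{h+1}^\tau|$, (7) gives
$$\sum_\tau v_h^\tau\le4W_h+8HM+6H^2\iota.$$
By (5), $\ell\sum_\tau v_h^\tau\le4\ell W_h+9B^2$. Thus (E2) bounds this contribution by $6\sqrt{\ell W_h}+10B$.

By (E3), (7) and (5), the second term contributes at most $5\sqrt{2H\iota M}+12H\iota\le8B$. By Lemma 5 and (7), the third contributes at most $8B$. Finally, $\|w\|_{\Lambda_{h,n}^{-1}}\le H\sqrt d\le B$. Altogether,
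$$\|\hat w_h-w\|_{\Lambda_{h,n}}\le6\sqrt{\ell W_h}+27B=\beta_h.$$

*Part (a).* Apply the Cauchy–Schwarz inequality, with $V=V_{h+1}^+$ for the lower bound and $V=\bar V_{h+1}$ for the upper bound. Both backups lie in $[0,H-h+1]$, so clipping preserves the inequalities. Clipping also limits the excess over $\mathcal T_h\bar V_{h+1}$ to $H$.

*Part (b).* By (a) and induction, $U_h\ge\mathcal T_hV_{h+1}^{\pi^\star}$. Evaluating at $\pi_h^\star(s)$ gives $V_h^+\ge V_h^{\pi^\star}$. Similarly, $U_h\ge\mathcal T_h\bar V_{h+1}\ge\mathcal T_hV_{h+1}^\tau$. Every past decision rule $\pi_h^\tau$ selects among the candidates of some earlier list, and lists only grow. Hence $\pi_h^\tau(s)$ is a current candidate at every $s$, and
$$\bar V_h(s)\ge U_h(s,\pi_h^\tau(s))\ge V_h^\tau(s).$$

*Part (c).* Take $V=\bar V_{h+1}$ in (8), so that the third term vanishes and $0\le g^\tau\le H$. The corresponding $w$ is feasible in the definition of $W_h$. By (E3) and (7),
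$$W_h\le2\sum_\tau(\eta_h^\tau)^2+2H\sum_\tau\big(g^\tau(s_{h+1}^\tau)+P_h^\tau g^\tau\big)\le2\sum_\tau(\eta_h^\tau)^2+12HM+10H^2\iota.$$
Thus $\ell W_h\le2\ell\sum_\tau(\eta_h^\tau)^2+13B^2$. Part (c) follows from $6\sqrt2\le9$ and $6\sqrt{13}\le22$. ∎

### A.4 Regret Decomposition

Let $\widetilde R_n=\sum_{\tau\le n}(J^\star-J(\pi^\tau))$ be the regret of the first $n$ recorded episodes.

**Lemma 10 (Every plan is optimistic).** *On $\mathcal E$, suppose a plan is made from $n$ episodes and $\widetilde R_n\le M/3$. Every recorded episode $t$ that uses this plan satisfies*
$$J^\star-\mathbb E_tJ(\pi^t)\le\mathbb E_t\omega^t.$$

*Proof.* For $h\ge h_0$, let $V_h^{\mathrm{gr}}$ be the value of the plan's greedy rule. At a greedy action $a$, we have $\bar V_h(s)=U_h(s,a)$. Unrolling the upper bound in Lemma 9(a) therefore gives, for every $s$,
$$\bar V_{h_0}(s)-V_{h_0}^{\mathrm{gr}}(s)\le\mathbb E^{\mathrm{gr}}\Big[\sum_{h\ge h_0}\min\{H,2\beta_h\|\phi_h(s_h,a_h)\|_{\Lambda_{h,n}^{-1}}\}\ \Big|\ s_{h_0}=s\Big].\tag{9}$$

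*Case 1: every step is certified.* Then $h_0=1$. All actions have the same score at $s_1$, so $\bar V_1(s_1)=V_1^+(s_1)\ge J^\star$. The claim follows from (9).

*Case 2: the surplus test ends the plan at $h=h_0$.* Then $n\ge1$. By Lemma 9(b) and (E1), $S_h\ge-HB>-M$. The test must therefore have found $S_h\ge M$. Applying (E1) again gives $X_h(\bar V_h)\ge M-HB$. By (E4) and $\bar V_h\ge V_h^\tau$,
$$\sum_\tau\mathbb E^{\pi^\tau}\big[(\bar V_h-V_h^\tau)(s_h)\big]\ge\frac{M-HB-4H\iota}2\ge\frac M3.$$
Following $\pi^\tau$ before step $h$ and the greedy rule afterwards has value
$$J(\pi^\tau)+\mathbb E^{\pi^\tau}\big[(V_h^{\mathrm{gr}}-V_h^\tau)(s_h)\big].$$
Averaging over $\tau\in[n]$ and using (9) yields
$$\mathbb E_tJ(\pi^t)\ge J^\star-\frac{\widetilde R_n}n+\frac M{3n}-\mathbb E_t\omega^t\ge J^\star-\mathbb E_t\omega^t.\qquad∎$$

*Proof of Theorem 1.* Work on $\mathcal E$. By the Cauchy–Schwarz inequality and (E6),
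$$\sum_h\bar\beta_h\le9\sqrt{H\ell(H^2T+H^3\ell)}+49HB\le9H\big(\sqrt{HT\ell}+H\ell\big)+49HB\le58HB.$$
Lemmas 5 and 9(c) then give
$$\sum_{t\le T}\omega^t\le2\sqrt2\,D\sum_h\bar\beta_h\le165HDB.$$
This bound does not use any hypothesis on the regret.

We next show by induction that $\widetilde R_n\le M/3$ for all $n\le T$. The case $n=0$ is immediate. Each recorded episode $t\le n$ uses a plan made from fewer than $n$ episodes, so Lemma 10 applies to it. By (E7),
$$\widetilde R_n\le\sum_{t\le n}\mathbb E_t\omega^t+HB\le330HDB+2H^2\ell+HB\le333HDB\le M/3.$$

It remains to account for the waiting episodes. Condition on the recorded process. This determines which of the first $T$ episodes are waiting episodes, and their policy draws are independent. A waiting episode attached to a plan made from $n$ episodes has mean regret $\widetilde R_n/n\le M/(3n)$. That plan has at most $n/N$ waiting episodes, and there are at most $N$ plans. The total mean regret of waiting is therefore at most $M/3$. By Hoeffding's inequality, the realized total exceeds its mean by at most $H\sqrt{T\ell}\le M/3$, except with probability $e^{-2\ell}$.

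Hence $R_T\le M$, except with probability $24HTe^{-\ell}+\delta/4=\delta$. The stated rate follows from (2), since $\kappa=\widetilde O(dH)$ and $\iota=\widetilde O(d^2H^2\log|\Pi|/\gamma)$. ∎

### A.5 Other Challengers and Comparators

The proof uses only two facts about the comparator: it is a fixed deterministic Markov policy, and its gain is at most $8B$ at certified steps. This gives two extensions.

**Nonuniform challengers.** Suppose challengers are drawn from a known distribution $\nu_h(\cdot\mid s)$ with $\nu_h(\pi_h^\star(s)\mid s)\ge1/C$ for all $h$ and $s$. Multiply each example's weight by $\mathbf 1\{\nu_h(a\mid s)\ge1/C\}/\nu_h(a\mid s)$, and let $\hat\Gamma$ be the oracle objective divided by $q$. Its terms lie in $[0,HC/q]$. Its mean is at most $\Gamma_h(\pi)$, with equality for $\pi_h^\star$. Thus (6) still holds for $\pi_h^\star$, and Theorem 1 holds with $C$ in place of $K$.

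**Unions of policies.** Fix any comparator whose action at step $h$ is always proposed by one of $r$ fixed members of $\Pi$. The choice among them may depend arbitrarily on the state. Its gain is at most $r\max_{\pi\in\Pi}\Gamma_h(\pi)$. If the algorithm is run with parameter $\gamma/r$, then (6) bounds this maximum by $8B/r$. Theorem 1 therefore holds against this comparator with $\gamma/r$ in place of $\gamma$.

## B Proof of the Regret Bound for Adversarial Contexts

*Proof of Theorem 2.* Write $\phi_t=\phi(s_t,a_t)$ and $\Sigma_t=I+\sum_{j\le t}\phi_j\phi_j^\top$, and let $\hat\theta_t$ be the ridge estimator. The noise is $1/2$-sub-Gaussian. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta/3$, we have $\|\hat\theta_t-\theta\|_{\Sigma_t}\le\beta_0$ for all $t\le T$. Their Lemma 11 gives
$$\sum_t\min\{1,\|\phi_t\|_{\Sigma_{t-1}^{-1}}^2\}\le2d\log(1+T/d).$$
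Define
$$U_t(a)=\operatorname{clip}_{[0,1]}\big(\langle\phi(s_t,a),\hat\theta_{t-1}\rangle+\beta_0\|\phi(s_t,a)\|_{\Sigma_{t-1}^{-1}}\big).$$
On the confidence event, $U_t(a)\ge\mu(s_t,a)$ for all $a$, and
$$\sum_t\big(U_t(a_t)-\mu(s_t,a_t)\big)\le2\beta_0\sqrt{2Td\log(1+T/d)}.\tag{10}$$

*Algorithm.* Start with weights $w_0(\pi)=1$. In round $t$, draw two policies independently with probabilities proportional to $w_{t-1}$. Play the higher-scoring of their two actions. Independently draw a uniform $q$-subset $\mathcal R_t\subseteq[K]$ and score its members. With $x_t(\pi)=U_t(\pi(s_t))-U_t(a_t)\in[-1,1]$, update
$$w_t(\pi)=\begin{cases}w_{t-1}(\pi)/(1-x_t(\pi)/8),&\pi(s_t)\in\mathcal R_t,\\ w_{t-1}(\pi),&\text{otherwise.}\end{cases}$$

*Total weight.* Condition on the past and $s_t$. Let $Z,Z',Z''$ be the scores of three independent policies drawn from the current weights. Set $x=Z-\max\{Z',Z''\}$ and $\Delta=\mathbb E|Z-Z'|$. Then $\mathbb Ex=-\Delta/2$. Since $x^2\le|Z-Z'|+|Z-Z''|$, we also have $\mathbb Ex^2\le2\Delta$. The inequality $1/(1-y)\le1+y+2y^2$ for $|y|\le1/2$ gives
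$$\mathbb E\frac1{1-x/8}\le1-\frac\Delta{16}+\frac\Delta{16}=1.$$
Each weight is updated with probability $p=q/K$, independently of $a_t$. Hence $\sum_\pi w_t(\pi)$ is a nonnegative supermartingale. With probability at least $1-\delta/3$, its final value is at most $3|\Pi|/\delta$.

*Individual weights.* For fixed $\pi$, consider $\exp\big(\frac p8\sum_{j\le t}x_j(\pi)\big)/w_t(\pi)$. Conditional on everything before $\mathcal R_t$ is drawn, its expected multiplicative increment is
$$e^{px_t(\pi)/8}\big(1-px_t(\pi)/8\big)\le1.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/3$, its final value is at most $3|\Pi|/\delta$ for every $\pi$.

Combining the two bounds gives $\frac p8\sum_tx_t(\pi)\le2\log(3|\Pi|/\delta)$ for every $\pi$. Finally,
$$\mu(s_t,\pi(s_t))-\mu(s_t,a_t)\le x_t(\pi)+U_t(a_t)-\mu(s_t,a_t),$$
and (10) completes the proof. ∎

## C Proofs of the Lower Bounds

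Both constructions use the following MDP. The first step has feature $e_1$ and reward zero, and moves to a uniformly random context. At later steps, feature $e_1$ gives reward one and leads to an absorbing state where all features are $e_1$. Feature $e_2$ gives reward zero and leads to an absorbing state where all features are $e_2$. This is a linear MDP with $d=2$. Only the features at the contexts are unknown.

*Proof of Theorem 3.* Use $r$ contexts. Each has one independently and uniformly chosen good action with feature $e_1$. All its other actions have feature $e_2$. Let $\Pi$ consist of all maps from contexts to actions, extended in a fixed way to the other states. Then $J^\star=H-1$, and every episode has nonnegative regret.

Let $T_0=\min\{T,\lfloor rK/(16HQ)\rfloor\}$. The first $T_0$ episodes contain at most $n=HQT_0$ evaluations. Let $F$ count the contexts whose good action is evaluated during these episodes.

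At an undiscovered context with fewer than $K/2$ earlier evaluations, the next evaluation finds the good action with conditional probability at most $2/K$. At most $2n/K$ contexts receive $K/2$ or more evaluations. Therefore $\mathbb EF\le4n/K$.

An episode earns reward only if its context was discovered earlier or is discovered during that episode. Each context is drawn independently of the preceding history. The expected number of rewarded episodes among the first $T_0$ is thus at most
$$\frac{T_0\,\mathbb EF}r+\mathbb EF\le T_0\Big(\frac{4HQT_0}{rK}+\frac{4HQ}K\Big)\le\frac{T_0}2.$$
The regret averaged over instances is at least $(H-1)T_0/2\ge HT_0/4$. Since $rK/(16HQ)\ge1$, we have $T_0\ge\min\{T,rK/(32HQ)\}$. Substituting $r=\log|\Pi|/\log K$ proves the claim. ∎

*Proof of Theorem 4.* We adapt the change-of-measure argument used for bandits and for limited advice (Auer et al., 2002; Seldin et al., 2014). Set $\varepsilon=\frac18\min\{1,\sqrt{K/(QT)}\}$ and use $L\ge16QT/\varepsilon$ contexts. Draw $a^\circ$ uniformly from $[K]$. Independently for each context and action $a$, assign feature $e_1$ with probability $\frac12+\varepsilon\mathbf 1\{a=a^\circ\}$, and feature $e_2$ otherwise. Averaged over instances, $J^\star\ge\frac12+\varepsilon$.

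The learner makes at most $2QT$ evaluations. The context of episode $t$ has therefore been evaluated earlier with probability at most $2QT/L\le\varepsilon/8$. Let $a_t$ be the action played at this context. Because the learner is direct, its expected reward in the episode is at most
$$\tfrac12+\varepsilon\,\mathbb P(a_t=a^\circ)+\varepsilon/8.$$

Let $\mathbb P_a$ be the law of the learner's transcript given $a^\circ=a$, and let $\mathbb P_0$ be its law when all features are unbiased. Let $n_a$ count the evaluations of action $a$. The divergence from a fair coin to a coin of bias $\varepsilon$ is at most $4\varepsilon^2$, so the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\varepsilon^2\mathbb E_0n_a$. Using $\sum_an_a\le2QT$, Pinsker's inequality and Jensen's inequality,
$$\mathbb P(a_t=a^\circ)\le\frac1K+\frac1K\sum_a\sqrt{2\varepsilon^2\mathbb E_0n_a}\le\frac12+2\varepsilon\sqrt{\frac{QT}K}\le\frac34.$$
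Each episode thus has average regret at least $\varepsilon/4-\varepsilon/8$. Some instance has $\mathbb E[R_T]\ge\varepsilon T/8$, which is the stated bound. ∎
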